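# How Many Records Must Be Coupled? A Threshold for Privacy Amplification by Iteration in Rényi Pufferfish Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification by iteration serves as a substitute for composition in Rényi Pufferfish privacy. The existing theorem bounds the privacy loss of noisy SGD by comparing the data distributions under two secrets one record at a time. We show that this bound is false for correlated records, and we determine, up to constant factors, how many records must be compared jointly.

Consider one pass of $T$ contractive gradient steps on a convex, smooth, Lipschitz loss, with Gaussian noise. Let $\varepsilon_G$ be the group privacy bound for the whole run at Rényi order $\alpha$. The answer is $\Theta(\min(T,\varepsilon_G))$. If every set of $k\ge160\,\varepsilon_G$ records can be coupled with the prescribed shifts, the amplification bound holds up to a factor $4$ and an additive $O(\varepsilon_G/k)$, in any dimension. If $k=o(\min(T,\varepsilon_G))$, it fails by an unbounded amount for unconstrained linear losses. For $\alpha\ge2$, the privacy loss can then be $(1-o(1))\varepsilon_G$ even though every set of $k$ records is independent of the secret.

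## 1. Introduction

Differential privacy limits the effect of one record on the output of an algorithm. When records are correlated, a secret can affect many of them, and this limit no longer describes what an adversary learns. Pufferfish privacy (Kifer & Machanavajjhala, 2014) models such situations directly: it asks that the output have similar distributions conditionally on each of two secrets.

Pufferfish guarantees do not compose in general, which is an obstacle for iterative learning. Pierquin et al. (2024) introduced Rényi Pufferfish privacy (RPP) and addressed this obstacle with a dataset dependent version of privacy amplification by iteration (PABI; Feldman et al., 2018). Their theorem is attractive because its hypothesis is local. It needs only an $\infty$-Wasserstein bound for each record, and no description of the joint distribution. Later work takes other routes. Zhang & Vorobeychik (2025) analyze clipped SGD in a sliced variant of RPP, using caps on the shift caused by the secret at each iteration. Bai et al. (2026) convert differential privacy into composable Pufferfish guarantees through an influence curve of the prior.

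We ask how local the hypothesis of a PABI theorem can be. Suppose that every set of $k$ records admits a coupling between the two secrets that moves record $t$ by at most $s_t$. For $k=T$, the amplification bound follows from Feldman et al. by conditioning on the coupled datasets. For $k=1$, it is asserted by the theorem of Pierquin et al., and it turns out to be false. To our knowledge, neither this failure nor the intermediate values of $k$ have been studied.

We work with single-pass Gaussian noisy SGD whose updates are contractive and whose gradients are bounded. Writing $\varepsilon_G$ for its group privacy bound, our contributions are as follows:

- We prove that small marginals can be as uninformative as possible. For $\alpha\ge2$ and $k=o(\min(T,\varepsilon_G))$, two data distributions with identical $k$-wise marginals can lead to a privacy loss of $(1-o(1))\varepsilon_G$, for an unconstrained linear loss in dimension one.
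- We show that the failure is not only a matter of rare events. For fixed $\alpha$ and the same range of $k$, we construct a two-dimensional example in which the amplification bound tends to zero while the last iterate reveals the secret with probability tending to one.
- We prove a matching positive result. Once $k$ is a large constant multiple of $\varepsilon_G$, local couplings imply the amplification bound up to a small error. The couplings need not be consistent with one another.
- We obtain guarantees that conditioning on coupled datasets cannot give, including for priors under which the secret changes most of the records.

The main technical ingredient is a shift reduction lemma for shifts that depend on hidden randomness. We use it to show that the last iterate can be simulated, in both directions of the Rényi divergence, from $O(\varepsilon_G)$ randomly chosen records.

Several of our tools have precedents. Steering an auxiliary process and changing measure goes back to Arnaudon et al. (2006), and auxiliary processes were used for privacy by Bok et al. (2024). The closest result to our simulation is the local error framework of Altschuler & Chewi (2024), which gives KL bounds in which unbiased errors partly cancel and also has a Rényi extension. Kandasamy & Nagaraj (2024) use randomly thinned, reweighted gradients to approximate Langevin dynamics. Here we additionally need the right dependence on the Rényi order, and bounds that survive conditioning on the sample.

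Equality of all $k$-wise marginals is known as bounded indistinguishability (Bogdanov et al., 2016; 2019), and our first example uses the duality with polynomials that is standard in that area. The second uses Gaussian smoothing of a lattice (Micciancio & Regev, 2007).

Complete proofs are given in the appendix.

## 2. Local Couplings for Rényi Pufferfish Privacy

A Pufferfish framework specifies a set of priors and a set of pairs of secrets. Each prior and each pair give two conditional distributions $\mu,\nu$ of the dataset $X=(X_1,\dots,X_T)\in\mathcal X^T$, where $\mathcal X$ is a standard Borel space. Let $P_\mu,P_\nu$ be the corresponding output distributions of a mechanism.

**Definition 2.1** (RPP; Pierquin et al., 2024). Let $\alpha>1$. A mechanism is $(\alpha,\varepsilon)$-RPP if $D_\alpha(P_\mu,P_\nu)\le\varepsilon$ for all such pairs, where
$$D_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q\big[(dP/dQ)^\alpha\big].$$

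We state all results for a single pair $(\mu,\nu)$. Every pair comes from some framework: give the first record a secret binary attribute that the loss ignores, and draw the data from $\mu$ or $\nu$ according to its value.

**Noisy SGD.** Starting from a fixed $W_0=w_0\in\mathbb R^d$, the mechanism computes
$$W_t=\Pi\big(W_{t-1}-g(W_{t-1},X_t)\big)+N_t,\qquad N_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I_d),$$
and releases $W_T$. The noise is independent of the data, norms are Euclidean, and $\Pi$ is the projection onto a nonempty closed convex set $\mathcal K$, possibly $\mathbb R^d$. Throughout, $g$ is measurable and satisfies:

- **(A1)** $\|g(w,x)\|\le\Delta/2$ for all $w,x$.
- **(A2)** $w\mapsto w-g(w,x)$ is $1$-Lipschitz for all $x$.

Both conditions hold, with $\Delta=2\eta L$, if $g=\eta\nabla_wf$ for a convex, $L$-Lipschitz, $\beta_f$-smooth loss $f$ and $\eta\le2/\beta_f$. We measure the distance between records by
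$$\mathsf d(x,x')=\sup_w\|g(w,x)-g(w,x')\|\le\Delta .$$

**Definition 2.2** (Local closeness). Let $1\le k\le T$ and $s\in[0,\Delta]^T$. The distributions $\mu,\nu$ are *$(k,s)$-close* if, for every $S\subseteq\{1,\dots,T\}$ with $|S|\le k$, the marginals $\mu_S,\nu_S$ have a coupling under which $\mathsf d(X_t,X'_t)\le s_t$ almost surely for all $t\in S$.

Call $a\in[0,\infty)^T$ *admissible* if $z_t=\sum_{i\le t}(s_i-a_i)$ is nonnegative for all $t$ and $z_T=0$. The amplification bound $\varepsilon_s$ and the group privacy bound $\varepsilon_G$ are defined by
$$\varepsilon_s=\alpha\rho_s,\quad \rho_s=\min_{a\text{ admissible}}\sum_{t=1}^T\frac{a_t^2}{2\sigma^2},\qquad\quad \varepsilon_G=\alpha\rho,\quad\rho=\frac{T\Delta^2}{2\sigma^2}.$$

For fixed datasets with $\mathsf d(x_t,x_t')\le s_t$ for all $t$, Theorem 22 of Feldman et al. (2018) states that the last iterates have divergence at most $\varepsilon_s$. Averaging over a coupling gives the following.

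**Proposition 2.3** (PABI from a global coupling). *If $\mu,\nu$ are $(T,s)$-close, then $D_\alpha(P_\mu,P_\nu)\le\varepsilon_s$. In particular, $D_\alpha(P_\mu,P_\nu)\le\varepsilon_G$ for all $\mu,\nu$.*

The Dataset Dependent PABI theorem of Pierquin et al. (2024, Section 5) would give the bound $\varepsilon_s$ for all $(1,s)$-close pairs. The next example contradicts it.

**Example 1** (Record-wise shifts do not suffice). Let $T$ be odd, $\mathcal K=\mathbb R$, $w_0=0$ and $g(w,x)=-\Delta x/2$. Let $X_1$ and $\zeta$ be independent uniform signs, and set $X_t=(X_1)^t\zeta$ for $t\ge2$. The secrets are $\{X_1=1\}$ and $\{X_1=-1\}$.

Each $X_t$ with $t\ge2$ is uniform under both secrets. Thus $s=(\Delta,0,\dots,0)$, and $\varepsilon_s=\alpha\Delta^2/(2T\sigma^2)$ tends to $0$ as $T\to\infty$. However, $\sum_tX_t$ equals $1+(T-1)\zeta$ under the first secret and $-1$ under the second. The total noise has standard deviation $\sigma\sqrt T$, so the test $|W_T|>T\Delta/4$ recovers the secret with probability tending to one.

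The gap in the published argument is in its contraction lemma. A Wasserstein bound that holds for each fixed state is applied to the random state $W_{t-1}$. This is justified when the state is independent of $X_t$, but with correlated records it usually is not. The issue does not affect the applications of Pierquin et al. to independent records or to Gaussian priors, where a global coupling with the same shifts exists.

## 3. Lower Bounds for Local Couplings

In Example 1, pairs of records already expose the secret. We now show that checking much larger sets does not help.

Both constructions use $\mathcal K=\mathbb R^d$, $w_0=0$, records in the unit ball, and the linear loss with $g(w,x)=-\Delta x/2$. They carry over to large compact balls $\mathcal K$ with arbitrarily small error. Indeed, the output distributions converge in total variation as the radius grows, and $D_\alpha$ is lower semicontinuous.

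### 3.1. Identical Marginals at the Cost of Group Privacy

**Theorem 3.1** (No gain over group privacy). *Let $\alpha>1$, $\tau\in(0,1)$ and $1\le k\le\tau T$. There are exchangeable distributions $\mu,\nu$ on $\{-1,1\}^T$ with identical $k$-wise marginals such that, for the linear loss in dimension one,*
$$D_\alpha(P_\mu,P_\nu)\ \ge\ (1-\tau)^2\varepsilon_G-\frac{\alpha}{\alpha-1}\,k\log\frac{22}{\tau}.$$

These distributions are $(k,0)$-close, so $\varepsilon_s=0$. If $\alpha\ge2$ and $\tau=k/\min(T,\varepsilon_G)\to0$, the true loss is $(1-o(1))\varepsilon_G$. In this regime, knowing that all $k$-wise marginals agree does not improve even the leading constant of group privacy.

### 3.2. Recovering the Secret

A Rényi divergence can be large because of an unlikely event, and the proof of Theorem 3.1 uses such an event. The next construction gives an attack that almost always succeeds. The records are noisy measurements of a common angle on a grid, and the secret is the parity of the grid point.

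**Theorem 3.2** (Secret recovery). *Let $\alpha>1$ and suppose that $\lambda=\sqrt{\min(T,\rho)/k}\ge2$. For the linear loss in dimension two, there are $(k,s)$-close exchangeable distributions $\mu,\nu$ with*
$$\varepsilon_s\le16\,\alpha\lambda e^{-\lambda},$$
*and a test based on $W_T$ whose error probability is at most $55/\lambda$ under each of $\mu$ and $\nu$.*

As $\lambda\to\infty$, this rules out $(\varepsilon,\delta)$-Pufferfish privacy for every fixed $\varepsilon$ and $\delta<1$.

## 4. Privacy Amplification by Iteration from Local Couplings

Local couplings need not extend to a coupling of the whole dataset. We therefore replace noisy SGD by a process that reads at most $k$ records, and apply a local coupling to the records that it reads.

### 4.1. Shift Reduction with Hidden Randomness

Let $P$ be the law of the last iterate of $W_t=\psi_t(W_{t-1})+N_t$, started at $w_0$, where the maps $\psi_t$ are measurable. Let $S$ be a random variable with finitely many values. For each value, define $P^S$ in the same way from maps $\psi^S_t$, and let $\bar P=\mathbb E_S[P^S]$.

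**Lemma 4.1** (Hidden shift reduction). *Suppose that, for every $S$ and every path $w=(w_1,\dots,w_T)$, there are vectors $e_t,u_t$, measurable functions of $(S,w_1,\dots,w_{t-1})$, such that $e_0=e_T=0$ and*
$$e_t+u_t=\psi_t^S(w_{t-1}+e_{t-1})-\psi_t(w_{t-1}),\qquad 1\le t\le T.\tag{1}$$
*Let $J(S,w)=\sum_t\|u_t\|^2/(2\sigma^2)$. Then, for all $\beta>1$,*
$$D_\beta(P,\bar P)\le\beta\sup_w\mathbb E_S[J(S,w)],\qquad D_\beta(\bar P,P)\le\sup_w\log\mathbb E_S\big[e^{\beta J(S,w)}\big].$$

The exponent in the second bound is linear in $\beta$. For Gaussian noise, the generalized shift reduction lemma of Pierquin et al. has an exponent quadratic in $\beta$. The linear exponent is what gives a threshold of order $\alpha\rho$ rather than $\alpha^2\rho$.

### 4.2. Simulating the Last Iterate from $k$ Records

Define
$$n_t=T-t+1,\qquad B_t=\frac{8\sqrt{Tn_t}}{k},\qquad p_t=\min(1,1/B_t).$$
Draw independent $\xi_t\sim\mathrm{Bernoulli}(p_t)$ and let $S=\{t:\xi_t=1\}$. The *subsampled run* on a dataset $x$ uses the maps
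$$\psi^S_t(w)=\Pi\Big(w-\frac{\xi_t}{p_t}\,g(w,x_t)\Big)$$
and adds noise at every step. Late records are sampled more often, because less noise remains to absorb their sampling error. Let $P_x$ and $P_x^S$ be the laws of the last iterate in the original and subsampled runs. The law $P^S_x$ depends on $x$ only through $x_S$.

**Proposition 4.2** (Simulation). *Assume (A1) and (A2). Let $\mathcal G\subseteq\{|S|\le k\}$ be an event determined by $S$, of probability at least $1/2$, and let $\bar P_x=\mathbb E[P_x^S\mid\mathcal G]$. For every dataset $x$,*
$$D_\beta(P_x,\bar P_x)\le\frac{100\beta\rho}{k}\quad\text{for all }\beta>1,$$
$$D_\beta(\bar P_x,P_x)\le\frac{100\beta\rho}{k}\quad\text{for }1<\beta\le\frac{k}{80\rho}.$$

### 4.3. The Amplification Theorem

The subsampled run takes long steps, which need not be contractive. For most samples, it still satisfies the amplification bound up to a small error.

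**Lemma 4.3** (PABI for the subsampled run). *Assume (A1) and (A2), and let $s\in[0,\Delta]^T$. There is an event $\mathcal G$ as in Proposition 4.2, not depending on the data, with the following property. If $S\in\mathcal G$ and $\mathsf d(x_t,x_t')\le s_t$ for all $t\in S$, then, for all $\beta>1$,*
$$D_\beta(P_x^S,P_{x'}^S)\le\beta\big(\sqrt{\rho_s}+16\sqrt{\rho/k}\big)^2 .$$

We pass from the original run to the subsampled run, change the secret, and pass back.

**Theorem 4.4** (PABI from local couplings). *Assume (A1) and (A2). Let $\mu,\nu$ be $(k,s)$-close, let $\alpha>1$, and set $r=\varepsilon_G/k$. For every $\tau$ with $80r\le\tau<1$,*
$$D_\alpha(P_\mu,P_\nu)\le\frac{\big(\sqrt{\varepsilon_s}+26\sqrt r\big)^2}{1-\tau}+\frac{100\,r}{\tau}.$$
*In particular, if $k\ge160\,\varepsilon_G$, then*
$$D_\alpha(P_\mu,P_\nu)\le4\varepsilon_s+3000\,\frac{\varepsilon_G}{k}.$$

Together with Section 3, this locates the threshold uniformly in all parameters.

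**Corollary 4.5** (The threshold). *For every $\gamma\in(0,1)$, there are constants $c,C>0$ depending only on $\gamma$ such that, for all $T,\Delta,\sigma$, all $\alpha>1$ and all $1\le k\le T$:*

1. *If $k\le c\min(T,\varepsilon_G)$, there is a $(k,s)$-close pair with $\varepsilon_s\le\gamma$ and $D_\alpha(P_\mu,P_\nu)\ge1/\gamma$, for an unconstrained linear loss in dimension at most two.*
2. *If $k\ge\min(T,C\varepsilon_G)$, then under (A1) and (A2) every $(k,s)$-close pair satisfies $D_\alpha(P_\mu,P_\nu)\le(1+\gamma)\varepsilon_s+\gamma$.*

## 5. Applications

### 5.1. Small and Large Steps

The ratio $\varepsilon_G/T=\alpha\Delta^2/(2\sigma^2)$ is the privacy bound for a single step. If it is at least a constant, any valid theorem of this form must couple a constant fraction of the dataset.

Theorem 4.4 concerns the opposite regime. With the Langevin scaling $\sigma^2=2\eta$, we have $\varepsilon_G=\alpha L^2\eta T$. It then suffices to couple a number of records proportional to the elapsed time $\eta T$, however many steps are used to cover that time.

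### 5.2. Secrets That Change Most Records

Consider the secret sharing prior of Shamir (1979). Let $\mathcal X$ be a prime field with more than $T$ elements, and set
$$X_t=b\,t^k+\sum_{j<k}c_jt^j,$$
where the $c_j$ are independent and uniform and $b\in\{0,1\}$ is the secret. Any $k$ records are jointly uniform under both secrets. If $k\ge160\,\varepsilon_G$, Theorem 4.4 gives $(\alpha,3000\,\varepsilon_G/k)$-RPP for every $g$ satisfying (A1) and (A2).

Proposition 2.3 cannot give this guarantee. Two datasets with different secrets differ by a polynomial of degree $k$, so they agree in at most $k$ positions. For the linear loss on one-hot encoded records, distinct records are at distance $\Delta/\sqrt2$. Every global coupling therefore has $\sum_ts_t\ge(T-k)\Delta/\sqrt2$, and Cauchy–Schwarz gives
$$\varepsilon_s\ge\tfrac12(1-k/T)^2\varepsilon_G .$$
With $k=T/2$ and $\varepsilon_G=\sqrt T$, this is at least $\sqrt T/8$, whereas our bound is $O(1/\sqrt T)$.

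### 5.3. From Raw Records to Trained Models

The simulation also applies when marginals are close in Rényi divergence. If publishing any $k$ raw records is private, then so is training on all $T$ of them.

**Corollary 5.1.** *Assume (A1), (A2) and $k\ge160\,\varepsilon_G$. If $D_{4\alpha}(\mu_S,\nu_S)\le\varepsilon$ whenever $|S|\le k$, then*
$$D_\alpha(P_\mu,P_\nu)\le2\varepsilon+600\,\varepsilon_G/k.$$

## 6. Conclusion

Record-wise Wasserstein distances do not control the Pufferfish privacy of noisy SGD. For one pass with Gaussian noise, contractive updates and bounded gradients, couplings of $\Theta(\min(T,\varepsilon_G))$ records are sufficient for the amplification bound to hold up to a fixed error, and they are necessary in the worst case. We have not optimized the constants, and we do not claim that the additive term $\varepsilon_G/k$ decays at the best rate above the threshold. Strongly convex losses, small constraint sets and multiple passes may have different thresholds.

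## Impact Statement

Privacy accounting based on record-wise marginals can greatly understate the leakage from correlated data. Guarantees obtained in that way should be checked against Proposition 2.3 or Theorem 4.4. Like all Pufferfish guarantees, ours apply only to the priors included in the framework.

---

# Appendix

## A. Properties of Rényi Divergences

We use the following standard facts (van Erven & Harremoës, 2014). For $\beta>1$, the divergence $D_\beta$ satisfies the post-processing inequality, is nondecreasing in $\beta$, and is at least the KL divergence. Post-processing implies the *mixture property*: if $D_\beta(P_\omega,Q_\omega)\le\varepsilon$ for almost every $\omega$, then $D_\beta(\mathbb E P_\omega,\mathbb E Q_\omega)\le\varepsilon$.

We also need a three-step form of the weak triangle inequality of Mironov (2017).

**Lemma A.1.** *Let $\tau_1,\tau_2,\tau_3>0$ sum to $1$, and set $\beta_i=(\alpha-1+\tau_1+\dots+\tau_i)/\tau_i$, so that $\beta_3=\alpha/\tau_3$. If $D_{\beta_i}(P_{i-1},P_i)\le\beta_i\kappa_i$ for $i=1,2,3$, then*
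$$D_\alpha(P_0,P_3)\le\alpha\sum_{i=1}^3\frac{\kappa_i}{\tau_i}.$$

*Proof.* Write $\beta^*=\beta/(\beta-1)$. By duality between $L^\beta(Q)$ and $L^{\beta^*}(Q)$, the bound $D_\beta(P,Q)\le\varepsilon$ is equivalent to
$$(\mathbb E_P\phi)^{\beta^*}\le e^\varepsilon\,\mathbb E_Q[\phi^{\beta^*}]\quad\text{for all measurable }\phi\ge0 .$$
Let $q_0=1$ and $q_i=q_{i-1}+\tau_i/(\alpha-1)$. Then $q_3=\alpha^*$, $\beta_i^*=q_i/q_{i-1}$ and $\beta_i/q_i=(\alpha-1)/\tau_i$. Applying the displayed inequality to $\phi^{q_{i-1}}$ gives
$$\|\phi\|_{L^{q_{i-1}}(P_{i-1})}\le e^{(\alpha-1)\kappa_i/\tau_i}\,\|\phi\|_{L^{q_i}(P_i)} .$$
Chain the three inequalities and raise the result to the power $\alpha^*$. ∎

## B. Lower Bounds (Section 3)

### B.1. Proof of Theorem 3.1

**Construction.** Let $h=\lfloor\tau T/k\rfloor\ge1$, so that $\tau T/2\le kh\le\tau T$. Lagrange interpolation at $0,h,\dots,kh$ gives, for every polynomial $Q$ of degree at most $k$,
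$$Q(T)=\sum_{j=0}^k\omega_jQ(jh),\qquad\omega_j=\prod_{i\ne j}\frac{T-ih}{(j-i)h}.$$
Taking $Q=1$ shows that $\sum_j\omega_j=1$. Hence $Z:=\sum_j\omega_j^+=1+\sum_j\omega_j^-$, where $\omega_j^\pm$ are the positive and negative parts. Moreover,
$$Z\le\sum_{j=0}^k\frac{(T/h)^k}{j!\,(k-j)!}=\frac{(2T/h)^k}{k!}\le\Big(\frac{2eT}{kh}\Big)^k\le\Big(\frac{4e}{\tau}\Big)^k .$$
Draw an integer $H$ from
$$\frac1Z\Big(\delta_T+\sum_j\omega_j^-\delta_{jh}\Big)\ \text{ for }\mu,\qquad\frac1Z\sum_j\omega_j^+\delta_{jh}\ \text{ for }\nu .$$
Then let $X$ be uniform among the strings in $\{-1,1\}^T$ with exactly $H$ entries equal to $1$.

**Marginals.** Given $H$, a fixed set of $k$ positions shows a fixed pattern containing $i$ ones with probability $(H)_i(T-H)_{k-i}/(T)_k$, in falling factorial notation. This is a polynomial of degree $k$ in $H$. By the interpolation identity, it has the same expectation under the two laws of $H$. The $k$-wise marginals therefore agree.

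**Divergence.** Let $M=\sqrt{2\rho}$ and let $\varphi$ be the standard Gaussian density. Given $H$, the variable $(W_T+T\Delta/2)/(\sigma\sqrt T)$ has law $\mathcal N(MH/T,1)$. Under $\mu$, its density is at least $\varphi(y-M)/Z$. Under $\nu$ we have $H\le\tau T$, so its density is at most $\varphi(y-\tau M)$ for $y\ge\tau M$.

Completing the square gives
$$\varphi(y-M)^\alpha\varphi(y-\tau M)^{1-\alpha}=e^{\alpha(\alpha-1)(1-\tau)^2\rho}\,\varphi(y-y_0),$$
where $y_0=\alpha M-(\alpha-1)\tau M\ge\tau M$. Integrating over $y\ge\tau M$, we obtain
$$e^{(\alpha-1)D_\alpha(P_\mu,P_\nu)}\ge\tfrac12Z^{-\alpha}e^{\alpha(\alpha-1)(1-\tau)^2\rho}.$$
Since $2Z^\alpha\le(8e/\tau)^{\alpha k}\le(22/\tau)^{\alpha k}$, the result follows. ∎

### B.2. Proof of Theorem 3.2

**Construction.** Let $R=\min(T,\rho)$, $c=\sqrt{R/\rho}\le1$ and $m=\lceil\sqrt{\lambda k}\,\rceil\ge2$. Then
$$R/\lambda=\lambda k\le m^2\le4R/\lambda .$$
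Identify $\mathbb R^2$ with $\mathbb C$. Let $I$ be uniform on the even elements of $\{0,\dots,2m-1\}$ for $\mu$, and on the odd elements for $\nu$. With independent standard Gaussians $G_t$, set
$$X_t=c\,\exp\big(\mathrm i(\pi I/m+G_t)\big).$$

**Local couplings.** It suffices to treat $|S|=k$. Let $\bar G$ be the average of $(G_t)_{t\in S}$, and let $A\in[0,2\pi)$ be $\pi I/m+\bar G$ reduced modulo $2\pi$. For $t\in S$ we have $X_t=c\exp(\mathrm i(A+G_t-\bar G))$. The residuals $(G_t-\bar G)_{t\in S}$ are independent of $A$ and have the same law under both secrets.

For an integer $n$, we have $\mathbb E e^{\mathrm inA}=e^{-n^2/(2k)}\,\mathbb Ee^{\mathrm in\pi I/m}$. The last factor vanishes unless $n=lm$ for an integer $l$. In that case it equals $1$ under $\mu$ and $(-1)^l$ under $\nu$. The two densities of $A$ are thus
$$\frac1{2\pi}\Big(1+2\sum_{l\ge1}(\pm1)^lq^{l^2}\cos(lma)\Big),\qquad q=e^{-m^2/(2k)}\le e^{-\lambda/2}\le\tfrac12 .$$
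Both distribution functions $F_\pm$ are continuous and strictly increasing on $[0,2\pi]$, and
$$|2\pi F_\pm(a)-a|\le\frac2m\sum_{l\ge1}q^{l}\le\frac{4q}m .$$

Set $A=F_+^{-1}(U)$ and $A'=F_-^{-1}(U)$ for a common uniform variable $U$ on $(0,1)$, and use the same residuals on both sides. Then $|A-A'|\le8q/m$, so for all $t\in S$,
$$\mathsf d(X_t,X_t')=\frac\Delta2|X_t-X_t'|\le s_t:=\frac{4c\Delta q}m\le\Delta .$$
The sequence $a=s$ is admissible. Therefore
$$\varepsilon_s\le\frac{16\alpha c^2\rho\,q^2}{m^2}=\frac{16\alpha Rq^2}{m^2}\le16\alpha\lambda e^{-\lambda}.$$

**The test.** Given $I$, the statistic $V=2W_T/(c\Delta T)$ has mean $v_I=e^{-1/2}e^{\mathrm i\pi I/m}$, and
$$\mathbb E\big[|V-v_I|^2\mid I\big]\le\frac1T+\frac{8\sigma^2}{c^2\Delta^2T}=\frac1T+\frac4R\le\frac5R .$$
The points $v_0,\dots,v_{2m-1}$ are at mutual distance at least $2e^{-1/2}\sin(\pi/(2m))\ge2e^{-1/2}/m$. The test returns the parity of the index of the point nearest to $V$. By Markov's inequality, it errs with probability at most $5em^2/R\le20e/\lambda\le55/\lambda$. ∎

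## C. Amplification from Local Couplings (Section 4)

### C.1. Proof of Lemma 4.1

Let $\mathbf P$ be the law of the whole path generated by the maps $\psi_t$. For measurable functions $v_t=v_t(w_1,\dots,w_{t-1})$, define
$$\mathcal E(v)=\exp\Big(\frac1{\sigma^2}\sum_t\big\langle v_t,\,w_t-\psi_t(w_{t-1})\big\rangle-\frac1{2\sigma^2}\sum_t\|v_t\|^2\Big).$$
Multiplying Gaussian transition densities shows that $\mathcal E(v)$ is the density, with respect to $\mathbf P$, of the path
$$V_t=\psi_t(V_{t-1})+v_t(V_1,\dots,V_{t-1})+N_t,\qquad V_0=w_0 .$$
In particular, $\mathbb E_{\mathbf P}\,\mathcal E(v)=1$.

Fix $S$, take $v=u$, and evaluate $e_t$ along $V$. By (1),
$$V_t+e_t=\psi_t^S(V_{t-1}+e_{t-1})+N_t .$$
Since $e_0=e_T=0$, the last iterate $V_T$ has law $P^S$. Thus $\bar P$ is the last marginal of the path measure with density $\bar L=\mathbb E_S\,\mathcal E(u)$. By post-processing,
$$e^{(\beta-1)D_\beta(P,\bar P)}\le\mathbb E_{\mathbf P}[\bar L^{1-\beta}],\qquad e^{(\beta-1)D_\beta(\bar P,P)}\le\mathbb E_{\mathbf P}[\bar L^{\beta}].$$

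For the first bound, let $\bar u_t=\mathbb E_Su_t$, which is again a function of $w_1,\dots,w_{t-1}$. Let $\bar J=\sum_t\|\bar u_t\|^2/(2\sigma^2)$, so that $\bar J\le\mathbb E_SJ$. Jensen's inequality gives $\log\bar L\ge\mathbb E_S\log\mathcal E(u)$, and hence
$$\bar L^{1-\beta}\le\mathcal E\big((1-\beta)\bar u\big)\,e^{(\beta-1)^2\bar J+(\beta-1)\mathbb E_SJ}\le\mathcal E\big((1-\beta)\bar u\big)\,e^{\beta(\beta-1)\mathbb E_SJ}.$$

For the second bound, note that $\mathcal E(u)=\mathcal E(\beta u)^{1/\beta}e^{(\beta-1)J}$. Hölder's inequality in $S$ gives
$$\bar L^\beta\le\mathbb E_S[\mathcal E(\beta u)]\,\big(\mathbb E_Se^{\beta J}\big)^{\beta-1}.$$

In each case, bound the last factor by its supremum over $w$ and integrate against $\mathbf P$. ∎

### C.2. Elementary Estimates

Let $\chi_t=1-\xi_t/p_t$. If $p_t=1$, then $\chi_t=0$. Otherwise $B_t>1$, and $\chi_t$ equals $1-B_t$ with probability $1/B_t$ and $1$ with the remaining probability. In both cases,
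$$\mathbb E\chi_t=0,\qquad\mathbb E\chi_t^2\le B_t,\qquad|\chi_t|\le\min(B_t,\,1+\xi_tB_t),\qquad\chi_t^2\le B_t+\xi_tB_t^2 .\tag{2}$$
Since $\sum_tn_t^{-1/2}\le2\sqrt T$, we also have
$$\mathbb E|S|\le\frac k4,\qquad\sum_t\frac{B_t}{n_t}\le\frac{16T}k,\qquad\frac{B_t^2}{n_t}=\frac{64T}{k^2},\qquad B_t\le\frac{8T}k .\tag{3}$$

Finally, if real sequences satisfy $r_0=0$ and $r_t=(1-1/n_t)\hat r_t$, then
$$\sum_{t=1}^T\frac{\hat r_t^2}{n_t^2}=\sum_{t=1}^T\frac{\hat r_t^2-r_{t-1}^2}{n_t}.\tag{4}$$
To see this, put $\Phi_0=0$ and $\Phi_t=(n_t-1)\hat r_t^2/n_t^2$. Then $\hat r_t^2/n_t=\hat r_t^2/n_t^2+\Phi_t$ and $r_{t-1}^2/n_t=\Phi_{t-1}$. The two sides of (4) therefore differ by $\Phi_T-\Phi_0=0$.

### C.3. Proof of Proposition 4.2

Fix a dataset $x$ and a path $w$. All expectations are over $S$. Write
$$\ell=\frac\Delta2,\qquad A=\frac{\ell^2T}{k}=\frac{\sigma^2\rho}{2k},\qquad\psi_t(v)=\Pi\big(v-g(v,x_t)\big).$$

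**Choice of shifts.** Start with $e_0=u_0=0$. Let $\hat e_t$ be the right-hand side of (1), and set $u_t=\hat e_t/n_t$ and $e_t=\hat e_t-u_t$. Then $e_T=0$ and $e_{t-1}=n_tu_{t-1}$. Define
$$b_t=g(w_{t-1}+e_{t-1},x_t),\qquad m_t=e_{t-1}-b_t+g(w_{t-1},x_t).$$
We have $\|b_t\|\le\ell$ by (A1) and $\|m_t\|\le\|e_{t-1}\|$ by (A2). As $\Pi$ is $1$-Lipschitz,
$$\|\hat e_t\|\le\|m_t+\chi_tb_t\|.\tag{5}$$

Let $h_t=\langle m_t,b_t\rangle/n_t$. It depends only on $\xi_1,\dots,\xi_{t-1}$, and $|h_t|\le\ell\|u_{t-1}\|$. Squaring (5) and applying (4) with $\hat r_t=\|\hat e_t\|$ gives
$$U:=\sum_t\|u_t\|^2\le2\sum_th_t\chi_t+\ell^2\sum_t\frac{\chi_t^2}{n_t}.$$
On $\{|S|\le k\}$, (2) and (3) bound the last term by $16A+64A=80A$.

Set $\tilde h_t=h_t\mathbf 1\{\sum_{i<t}\xi_i\le k\}$ and $M=\sum_t\tilde h_t\chi_t$. On $\mathcal G$ we have $\tilde h_t=h_t$ for all $t$, so $U\le2M+80A$. Equivalently,
$$U\le4M-U+160A\quad\text{on }\mathcal G.\tag{6}$$

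**Increments of $M$.** By (5), $\|u_t\|\le\|u_{t-1}\|+\ell|\chi_t|/n_t$. Suppose that $\sum_{i<t}\xi_i\le k$. Using (2) and $n_i\ge n_t$ for $i<t$,
$$\|u_{t-1}\|\le\ell\sum_{i<t}\Big(\frac1{n_i}+\frac{\xi_iB_i}{n_i}\Big)\le\ell\Big(\frac{2\sqrt T}{\sqrt{n_t}}+k\cdot\frac{8\sqrt T}{k\sqrt{n_t}}\Big)=10\,\ell\sqrt{\frac T{n_t}} .$$
Together with (2) and (3), this yields
$$|\tilde h_t\chi_t|\le80A,\qquad\mathbb E\big[\tilde h_t^2\chi_t^2\mid\xi_1,\dots,\xi_{t-1}\big]\le8A\|u_{t-1}\|^2 .$$

**Exponential moment.** Let $\lambda_0=1/(320A)$. The variable $4\lambda_0\tilde h_t\chi_t$ has conditional mean zero and absolute value at most $1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\big[e^{4\lambda_0\tilde h_t\chi_t}\mid\xi_1,\dots,\xi_{t-1}\big]\le1+128\lambda_0^2A\|u_{t-1}\|^2\le e^{\lambda_0\|u_{t-1}\|^2}.$$
Iterating, and using $\sum_t\|u_{t-1}\|^2\le U$, gives $\mathbb Ee^{\lambda_0(4M-U)}\le1$. By (6) and $\Pr(\mathcal G)\ge1/2$,
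$$\mathbb E[e^{\lambda_0U}\mid\mathcal G]\le2e^{1/2}\le e^{5/4}.$$

Now $\lambda_0U=\beta_0J$, where $\beta_0=k/(80\rho)$. Jensen's inequality gives
$$\mathbb E[J\mid\mathcal G]\le\frac5{4\beta_0}=\frac{100\rho}k,\qquad\log\mathbb E[e^{\beta J}\mid\mathcal G]\le\frac{100\beta\rho}k\quad\text{for }0<\beta\le\beta_0 .$$
These bounds hold for every $w$. Apply Lemma 4.1 with $S$ drawn conditionally on $\mathcal G$. ∎

### C.4. Proof of Lemma 4.3

**One step.** Let $\psi^S_{t,x}$ and $\psi^S_{t,x'}$ be the subsampled maps for the two datasets, and let $c_t=\Delta\xi_tB_t\mathbf 1\{p_t<1\}$. We claim that, for all $w,e\in\mathbb R^d$,
$$\|\psi^S_{t,x}(w+e)-\psi^S_{t,x'}(w)\|\le\sqrt{\|e\|^2+c_t^2}+s_t(1-\chi_t).\tag{7}$$

Changing the record at a fixed $w$ moves the image by at most $s_t\xi_t/p_t=s_t(1-\chi_t)$. It remains to compare $w+e$ and $w$ with the same record. If $p_t=1$ or $\xi_t=0$, the map is $1$-Lipschitz. Otherwise, let $h=g(w+e,x_t)-g(w,x_t)$. By (A2), $\|e-h\|\le\|e\|$, so $\langle e,h\rangle\ge0$. By (A1), $\|h\|\le\Delta$. Hence
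$$\|e-B_th\|^2\le\|e\|^2+B_t^2\Delta^2,$$
as in the stability argument of Bassily et al. (2020). This proves (7).

**The good event.** Define $y_0=0$ and
$$\hat y_t=\Big|\sqrt{y_{t-1}^2+c_t^2}-s_t\chi_t\Big|,\qquad y_t=\Big(1-\frac1{n_t}\Big)\hat y_t,\qquad Y=\sum_t\frac{\hat y_t^2}{n_t^2}.$$
These variables depend on $S$ but not on the data. Since $0\le\sqrt{y_{t-1}^2+c_t^2}-y_{t-1}\le c_t$,
$$\hat y_t^2-y_{t-1}^2\le(c_t+s_t|\chi_t|)^2-2s_t\chi_ty_{t-1}\le2c_t^2+2s_t^2\chi_t^2-2s_t\chi_ty_{t-1}.$$
The last term has mean zero, because $\chi_t$ is independent of $y_{t-1}$. Each of $\mathbb Ec_t^2$ and $s_t^2\,\mathbb E\chi_t^2$ is at most $\Delta^2B_t$. By (3) and (4),
$$\mathbb EY\le4\Delta^2\sum_t\frac{B_t}{n_t}\le\frac{128\sigma^2\rho}k .$$

Let $\mathcal G=\{|S|\le k\}\cap\{Y\le512\sigma^2\rho/k\}$. By Markov's inequality, each condition fails with probability at most $1/4$, so $\Pr(\mathcal G)\ge1/2$.

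**Choice of shifts.** Fix $S\in\mathcal G$, a path $w$, and an admissible $a$ attaining $\rho_s$. We construct $e_t,u_t$ satisfying (1), with $\psi^S_{t,x}$ in place of $\psi_t^S$ and $\psi^S_{t,x'}$ in place of $\psi_t$, such that
$$\|e_t\|\le z_t+y_t,\qquad\|u_t\|\le a_t+\hat y_t/n_t .$$
Start with $e_0=0$. If the first bound holds at time $t-1$, then by (7) the right-hand side $\hat e_t$ of (1) satisfies
$$\begin{aligned}\|\hat e_t\|&\le\sqrt{(z_{t-1}+y_{t-1})^2+c_t^2}+s_t-s_t\chi_t\\&\le z_{t-1}+s_t+\hat y_t=(z_t+y_t)+(a_t+\hat y_t/n_t).\end{aligned}$$
Split $\hat e_t$ into $e_t+u_t$ in proportion to these two nonnegative numbers, taking both vectors to be zero if both numbers vanish. This completes the induction.

Since $z_T=y_T=0$, we have $e_T=0$. The triangle inequality in $\mathbb R^T$ gives
$$J\le\frac{(\|a\|+\sqrt Y)^2}{2\sigma^2}\le\big(\sqrt{\rho_s}+16\sqrt{\rho/k}\big)^2 .$$
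Apply the second bound of Lemma 4.1 with this deterministic $S$. ∎

### C.5. Proof of Theorem 4.4

Take $\mathcal G$ from Lemma 4.3. Let $\bar P_\mu=\mathbb E_{x\sim\mu}\bar P_x$, and define $\bar P_\nu$ likewise. Set
$$\kappa_1=\kappa_3=100\rho/k,\qquad\kappa_2=\big(\sqrt{\rho_s}+16\sqrt{\rho/k}\big)^2.$$
Proposition 4.2 and the mixture property give $D_\beta(P_\mu,\bar P_\mu)\le\beta\kappa_1$ for all $\beta>1$, and $D_\beta(\bar P_\nu,P_\nu)\le\beta\kappa_3$ for $1<\beta\le k/(80\rho)$.

Each $S\in\mathcal G$ has at most $k$ elements, and $P_x^S$ depends only on $x_S$. We can therefore average Lemma 4.3 over the coupling of $\mu_S$ and $\nu_S$, and then over $S$ conditioned on $\mathcal G$. The mixture property gives $D_\beta(\bar P_\mu,\bar P_\nu)\le\beta\kappa_2$ for all $\beta>1$.

Apply Lemma A.1 to $P_\mu,\bar P_\mu,\bar P_\nu,P_\nu$ with
$$\tau_3=\tau,\qquad\tau_i=(1-\tau)\frac{\sqrt{\kappa_i}}{\sqrt{\kappa_1}+\sqrt{\kappa_2}}\quad(i=1,2).$$
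The order $\beta_3=\alpha/\tau$ is at most $k/(80\rho)$, because $\tau\ge80r$. We obtain
$$D_\alpha(P_\mu,P_\nu)\le\frac{\alpha(\sqrt{\kappa_1}+\sqrt{\kappa_2})^2}{1-\tau}+\frac{\alpha\kappa_3}\tau=\frac{(\sqrt{\varepsilon_s}+26\sqrt r)^2}{1-\tau}+\frac{100r}\tau .$$
If $r\le1/160$, we may take $\tau=1/2$, and the bound is then at most $4\varepsilon_s+2904r$. ∎

### C.6. Proof of Corollary 4.5

**Part 1.** Suppose first that $\alpha\ge2$. Theorem 3.1 with $\tau=c$ gives $\varepsilon_s=0$ and
$$D_\alpha(P_\mu,P_\nu)\ge\varepsilon_G\big((1-c)^2-2c\log(22/c)\big).$$
Since $\varepsilon_G\ge k/c\ge1/c$, this is at least $1/\gamma$ for small enough $c$.

Suppose now that $\alpha<2$. Then $\rho\ge\varepsilon_G/2$, so for $c\le1/8$ Theorem 3.2 applies with $\lambda\ge(2c)^{-1/2}$. It gives $\varepsilon_s\le32\lambda e^{-\lambda}$ and a test with error at most $p=55/\lambda$. When $p<1$, post-processing by this test gives
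$$D_\alpha(P_\mu,P_\nu)\ge\mathrm{KL}(P_\mu,P_\nu)\ge(1-p)\log(1/p)-\log2 .$$
Both required inequalities hold for small enough $c$.

**Part 2.** If $k=T$, use Proposition 2.3. Otherwise $r\le1/C$. For $C\ge6400$, we may take $\tau=\sqrt r$ in Theorem 4.4. Using $2\sqrt{\varepsilon_s}\le1+\varepsilon_s$,
$$D_\alpha(P_\mu,P_\nu)\le\frac{(1+26\sqrt r)\varepsilon_s+26\sqrt r+676r}{1-\sqrt r}+100\sqrt r .$$
This is at most $(1+\gamma)\varepsilon_s+\gamma$ for large enough $C$. ∎

## D. Applications (Section 5)

### D.1. Proof of Corollary 5.1

Let $\mathcal G=\{|S|\le k\}$, which has probability at least $3/4$ by (3). Define $\bar P_\mu,\bar P_\nu$ as in Appendix C.5. Post-processing and the mixture property give $D_{4\alpha}(\bar P_\mu,\bar P_\nu)\le\varepsilon$.

Apply Lemma A.1 with $(\tau_1,\tau_2,\tau_3)=(1/4,1/4,1/2)$. Then $\beta_2=4\alpha-2\le4\alpha$ and $\beta_3=2\alpha\le k/(80\rho)$. We may thus take $\kappa_2=\varepsilon/(4\alpha-2)$ and, by Proposition 4.2, $\kappa_1=\kappa_3=100\rho/k$. It follows that
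$$D_\alpha(P_\mu,P_\nu)\le\frac{4\alpha}{4\alpha-2}\,\varepsilon+\frac{600\,\alpha\rho}k\le2\varepsilon+\frac{600\,\varepsilon_G}k .\qquad∎$$
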